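# The choice of GAN divergence as a choice of clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-saturating generative adversarial network (GAN) training approximately minimizes an f-divergence with a heavy left tail and a light right tail. These tails have been offered as an explanation of both its strong gradients and its tendency to drop modes. We determine what each tail does in idealized training, where the critic is optimal and generated samples follow the generator gradient freely. We prove a comparison theorem between the training flows of different f-divergences. Its constants do not depend on the data distribution, the initialization or the dimension. It implies that left tail weight completely classifies f-divergences by convergence time in total variation, up to constant factors at fixed accuracy. It also implies that any two divergences which settle on a long-lived reweighting of the modes settle on essentially the same one. In particular, non-saturating training converges on the same time scale as Langevin diffusion on every problem.

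## 1 Introduction

A GAN (Goodfellow et al., 2014) trains a generator using the gradient of a learned critic. Different generator losses correspond to different f-divergences (Nowozin et al., 2016), and the effect of this choice has long been debated. Mode collapse is often blamed on the divergence, a view disputed by Goodfellow (2016).

Shannon et al. (2020) showed that the popular non-saturating loss corresponds to the *softened reverse KL* divergence. They also attached two exponents to an f-divergence. The *left tail weight* measures the penalty for generating implausible samples, and the *right tail weight* measures the penalty for missing parts of the data. They argued that these exponents govern qualitative behavior, that non-saturating training resembles reverse KL training, and that a heavier right tail early in training should help prevent mode collapse. These arguments concern the shape of the objective, and leave open what happens to the training trajectory.

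We answer this question for the standard idealization of GAN training as a Wasserstein gradient flow (§2). Our main result compares the flows of different divergences one problem at a time (§3). Suppose some schedule of divergences brings the generator near a distribution with bounded density ratio to the data. Then training with any divergence whose left tail is at least as heavy soon behaves as though it had reached that distribution too. No log-concavity, functional inequality or warm start is assumed.

We draw three conclusions (§4).

- **The left tail sets the speed.** One divergence is at least as fast as another on every problem, up to constants, exactly when its left tail weight is at least as large. Weights below 1 count as equal.
- **Neither tail sets the mode weights.** Two divergences which settle on long-lived reweightings of the modes settle on nearly the same one.
- **Annealing the right tail is forgotten.** It leads to nearly the same distribution as non-saturating training throughout, provided the annealing phase has removed most implausible samples.

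These results concern unrestricted generators. We discuss this limitation and earlier work in §5.

## 2 Idealized f-GAN training

In this section we review the training flow, give a definition valid for every initialization, and record two basic estimates.

### 2.1 Formulation

The data density $p$ is positive and continuous on $\mathbb R^K$, and $\mathbb E$ denotes expectation under $p$. We identify a density $q$ with its ratio $r=q/p$. Total variation distance is written

$$\|q-q'\|=\mathbb E(r-r')_+ .$$

A *defining function* is a twice continuously differentiable $f:(0,\infty)\to\mathbb R$ with $f''>0$ and $f(1)=f'(1)=0$. It defines $D_f(p,q)=\int q f(p/q)$. Following Shannon et al. (2020), $f$ has *tail weights* $(L,R)$ if $f''(u)\sim c_f u^{-L}$ as $u\to0$ and $f''(u)\sim c_f' u^{R-3}$ as $u\to\infty$, with $c_f,c_f'>0$.

The generator is trained to increase $b_f(d(x))$ on its samples, where $d$ is the critic and $b_f'(\log u)=u^2f''(u)$. The optimal critic is $d^*=-\log r$. In idealized training each sample moves with velocity $\nabla b_f(d^*(x))$ (Gao et al., 2019; Yi et al., 2023). The continuity equation for this velocity is

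$$p\,\partial_t r=\operatorname{div}\big(p\,\nabla P_f(r)\big),\qquad P_f(r)=-f'(1/r). \tag{1}$$

We call $P_f$ the *pressure*. It satisfies $P_f(1)=0$ and $P_f'>0$. Some examples, all scaled so that $f''(1)=1$, are as follows.

| divergence | tail weights | $P_f(r)$ |
|---|---|---|
| KL | $(1,2)$ | $\log r$ |
| Jensen-Shannon (JS) | $(1,1)$ | $2\log\frac{1+r}{2}$ |
| reverse KL (RKL) | $(2,1)$ | $r-1$ |
| softened reverse KL (SRKL) | $(2,0)$ | $2(r-1)-2\log\frac{1+r}{2}$ |
| Jeffreys | $(2,2)$ | $\frac12(r-1+\log r)$ |
| Neyman $\chi^2$ | $(3,0)$ | $\frac12(r^2-1)$ |

JS gives saturating training and SRKL gives non-saturating training. For RKL, (1) is the Fokker–Planck equation of Langevin diffusion. In general $P_f'(r)\sim c_f r^{L-2}$ as $r\to\infty$, so

$$P_f(r)\sim\frac{c_f\,r^{L-1}}{L-1}\ \ (L>1),\qquad P_f(r)\sim c_f\log r\ \ (L=1),\qquad \sup P_f<\infty\ \ (L<1). \tag{2}$$

### 2.2 Properties of the training flow

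We interpret (1) in the usual mild sense, as the limit of implicit Euler steps. Let $H$ be the Hilbert space of functions $w$ with $w,\nabla w\in L^2(p)$. Write

$$\mathcal E(v,w)=\mathbb E[\nabla v\cdot\nabla w],\qquad \mathcal E(w)=\mathcal E(w,w).$$

First let $P:\mathbb R\to\mathbb R$ be increasing and bi-Lipschitz. For $\tau>0$ and a bounded linear functional $\ell$ on $H$, there is a unique $r$ with $P(r)\in H$ and

$$\mathbb E[r\varphi]+\tau\,\mathcal E(P(r),\varphi)=\ell(\varphi)\qquad\text{for all }\varphi\in H. \tag{3}$$

Indeed, (3) says that $w=P(r)$ minimizes the strongly convex functional $\frac\tau2\mathcal E(w)+\mathbb E\,G(w)-\ell(w)$, where $G'=P^{-1}$. When $\ell(\varphi)=\mathbb E[\rho\varphi]$ with $\rho\in L^2(p)$, we write $r=J_\tau\rho$ and call this a *step* of size $\tau$.

**Lemma 1.** *If $r,r'$ solve (3) with right sides $\ell,\ell'$, then*

$$\mathbb E(r-r')_+\le\sup\{\ell(\varphi)-\ell'(\varphi):\varphi\in H,\ 0\le\varphi\le1\}.$$

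*In particular $\mathbb E(J_\tau\rho-J_\tau\rho')_+\le\mathbb E(\rho-\rho')_+$.*

*Proof.* Subtract the equations and take $\varphi=\min\{1,\beta(P(r)-P(r'))_+\}$. The $\mathcal E$ term is nonnegative. Let $\beta\to\infty$. ∎

Steps conserve mass and fix constants. By Lemma 1 they therefore preserve bounds $a\le\rho\le b$. For such $\rho$, with $a>0$, we define a step of $f$ by extending $P_f$ linearly outside $[a,b]$, using its slopes at the endpoints. By uniqueness, the result does not depend on the choice of $a$ and $b$.

**Lemma 2.** *Let $m\in H$ take values in an interval on which $0<c\le P'\le c'$. Then*

$$\mathbb E(J_\tau^n m-m)^2\le \frac{c'^2}{2c}\,n\tau\,\mathcal E(m).$$

*Proof.* Put $r_k=J_\tau^km$ and $F(r)=\mathbb E\int_m^r(P(v)-P(m))\,dv$. Convexity and (3) give

$$F(r_k)-F(r_{k-1})\le-\tau\,\mathcal E\big(P(r_k),P(r_k)-P(m)\big)\le\tfrac\tau4\mathcal E(P(m)).$$

Sum over $k$ and use $F(r_n)\ge\frac c2\mathbb E(r_n-m)^2$. ∎

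We use the following theorem of Crandall and Liggett (1971). Let $\mathcal A$ be an operator on a Banach space such that, for every $\tau>0$, the map $(I+\tau\mathcal A)^{-1}$ is nonexpansive and is defined on the closure of the domain of $\mathcal A$. Then $(I+\frac tn\mathcal A)^{-n}$ converges on that closure to a continuous semigroup of nonexpansive maps.

Apply this in $L^1(p)$, setting $\mathcal Ar=z$ when $a\le r\le b$, $P_f(r)\in H$, $z\in L^2(p)$ and $\mathcal E(P_f(r),\varphi)=\mathbb E[z\varphi]$ for all $\varphi\in H$. The resolvent is $J_\tau$, which is nonexpansive by Lemma 1. By Lemma 2, the closure of the domain consists of all functions with values in $[a,b]$. We obtain the *training flow*

$$\Phi^f_t=\lim_{n\to\infty}J_{t/n}^n .$$

It extends uniquely by continuity to all densities, fixes $p$, and satisfies

$$\|\Phi^f_tq-\Phi^f_tq'\|\le\|q-q'\|. \tag{4}$$

## 3 Comparing training flows

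In this section we state and prove the main result.

### 3.1 The comparison theorem

A *schedule* from a family $\mathcal H$ of defining functions runs finitely many flows from $\mathcal H$ one after another. It may be chosen with full knowledge of $p$ and the initialization.

We say that $f$ *dominates $\mathcal H$ with factor $A>0$* if for every $a\in(0,1)$ there is a $B\ge0$ such that

$$-B\le P_h(r)\le A\,P_f(r)+B\qquad\text{for all }r\ge a,\ h\in\mathcal H. \tag{5}$$

For a single $h$, this says only that $P_h-AP_f$ is bounded above as $r\to\infty$. It is a condition on left tails.

**Theorem 1.** *Suppose $f$ dominates $\mathcal H$ with factor $A$, and let $\delta\in(0,1)$ and $M\ge1$. There is a constant $C=C(f,\mathcal H,A,\delta,M)$ with the following property. Take any dimension, any $p$ and any initial density $q_0$. Let $q'$ be the result of applying to $q_0$ a schedule from $\mathcal H$ of total length $t$. Then for every density $\mu\le Mp$ and every $s>0$,*

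$$\big\|\Phi^f_{At+s}\,q_0-\Phi^f_s\,\mu\big\|\ \le\ \|q'-\mu\|+\delta+C\sqrt{t/s}. \tag{6}$$

*Suppose also that $\inf_{r\ge1}P_f'(r)>0$ and that $p$ has spectral gap $\lambda$, meaning $\lambda\operatorname{Var}_p(w)\le\mathcal E(w)$ on $H$. Then the last term can be replaced by $C\sqrt{t/s}\,e^{-\lambda s/C}$, with $C$ independent of $\lambda$.*

Here is the intuition. When $P_f(0+)$ is finite, (1) formally describes a Langevin diffusion whose clock runs at the local rate $(P_f(r)-P_f(0+))/r$. Changing $f$ changes only this clock. However each particle has its own clock, which depends on the whole distribution, so different flows do not pass through the same distributions. The proof controls the discrepancy by comparing time integrals of the pressures.

### 3.2 Reduction to discrete steps

Put $a=\delta/5$. Replacing $q_0$ and $\mu$ by $(1-a)q_0+ap$ and $(1-a)\mu+ap$ changes each of the two distances in (6) by at most $2a$, by (4). It therefore suffices to prove (6) with $a$ in place of $\delta$ when

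$$r_0=q_0/p\ge a,\qquad a\le m=\mu/p\le M.$$

By (4) and approximation we may also assume $r_0\le b$ for some $b\ge M$, as long as $C$ does not depend on $b$. Let $P$ be the linear extension of $P_f$ from $[a,b]$. Take $B$ from (5), assume $t>0$, and set

$$N=M/a,\qquad S=t\,\big(AP_f(N)+2B\big),\qquad c=\min_{[a,M]}P_f'.$$

Divide each phase of the schedule into equal steps. Call the step sizes $\tau_1,\dots,\tau_n$ and the iterates $\rho_0=r_0,\rho_1,\dots,\rho_n$. Let $\pi_k=P_{h_k}(\rho_k)$, where $h_k$ is the defining function used in step $k$. Let $r_1,\dots,r_n$ be the iterates of $f$ from $r_0$ with step sizes $A\tau_1,\dots,A\tau_n$.

All these iterates lie in $[a,b]$ and have mean one. As the steps shrink, $\rho_n$ converges to $q'/p$ and $r_n$ converges to $(\Phi^f_{At}q_0)/p$ in $L^1(p)$.

### 3.3 Accumulated pressure

Define

$$U_k=\sum_{j\le k}A\tau_jP(r_j),\qquad V_k=U_k-\sum_{j\le k}\tau_j(\pi_j-B),$$

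with $U_0=V_0=0$. Summing (3) gives, for all $\varphi\in H$,

$$\mathbb E[(r_0-r_k)\varphi]=\mathcal E(U_k,\varphi),\qquad \mathbb E[(\rho_k-r_k)\varphi]=\mathcal E(V_k,\varphi). \tag{7}$$

The next lemma shows that the dominating flow is never behind.

**Lemma 3.** *$V_k\ge0$ almost everywhere, for every $k$.*

*Proof.* Suppose $V_{k-1}\ge0$. On the set $\{V_k<0\}$ we have $V_k<V_{k-1}$, so by (5),

$$AP(r_k)<\pi_k-B\le AP(\rho_k).$$

Thus $r_k<\rho_k$ on this set. Taking $\varphi=(-V_k)_+$ in (7) gives $\mathbb E[(\rho_k-r_k)\varphi]=-\mathcal E(\varphi)\le0$. Hence the set is null. ∎

It is also not far ahead, except on a set of small data probability.

**Lemma 4.** *$p(V_n>S)\le1/N$.*

*Proof.* Put $W_k=U_k-A(\tau_1+\dots+\tau_k)P_f(N)$ for $0\le k\le n$. Since $\pi_j\ge-B$, we have $V_n\le U_n+2Bt$. It therefore suffices to bound $p(W_n>0)$.

For $\beta>0$ let

$$\varphi_k=\frac{e^{\beta W_k}}{\sum_{j=0}^ne^{\beta W_j}}\in H.$$

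The Jacobian $(\partial\varphi_k/\partial W_j)$ is positive semidefinite, so $\sum_k\nabla W_k\cdot\nabla\varphi_k\ge0$. Test the first identity in (7) with $\varphi_k$ and sum over $k$. This gives

$$\mathbb E\sum_{k=0}^n r_k\varphi_k\le\mathbb E\,r_0=1.$$

As $\beta\to\infty$, the weights $\varphi_k(x)$ concentrate on the indices maximizing $W_k(x)$. If $W_n(x)>0$, every such index has $k\ge1$ and $W_k(x)\ge W_{k-1}(x)$, which means $r_k(x)\ge N$. Fatou's lemma gives $N\,p(W_n>0)\le1$. ∎

We now cut off the exceptional set. Write $V=V_n$, $r=r_n$ and $\rho=\rho_n$, and define

$$\theta(v)=\min\{1,(2-v/S)_+\},\qquad Y=\int_0^V\theta(v)\,dv,\qquad \ell(\varphi)=\mathbb E[r\varphi]+\mathcal E(Y,\varphi).$$

**Lemma 5.** *We have $\mathcal E(Y)\le2S$. For every $\varphi\in H$ with $0\le\varphi\le1$,*

$$\mathbb E[m\varphi]-\ell(\varphi)\le\mathbb E(m-\rho)_++a.$$

*Proof.* Abbreviate $\theta(V)$ to $\theta$. Lemma 3 gives $0\le Y\le2S$. Since $\nabla Y=\theta\nabla V$ and $\theta^2\le\theta$, (7) yields

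$$\mathcal E(Y)\le\mathcal E(V,Y)=\mathbb E[(\rho-r)Y]\le2S.$$

Next test (7) with $\theta\varphi$. Since $\theta'\le0$,

$$\mathbb E[(\rho-r)\theta\varphi]=\mathcal E(Y,\varphi)+\mathbb E\big[\varphi\,\theta'(V)|\nabla V|^2\big]\le\mathcal E(Y,\varphi).$$

As $r\ge r\theta$, it follows that $\ell(\varphi)\ge\mathbb E[\rho\theta\varphi]$. Therefore

$$\mathbb E[m\varphi]-\ell(\varphi)\le\mathbb E[(m-\rho)\theta\varphi]+\mathbb E[m(1-\theta)\varphi]\le\mathbb E(m-\rho)_++M\,p(V>S).$$

The last term is at most $a$ by Lemma 4. ∎

### 3.4 Removing the remaining discrepancy

We now take $n'$ further steps of $f$, of size $\tau=s/n'$, from three starting points. Let $x_k=J_\tau^kr$ and $m_k=J_\tau^km$. Let $\sigma_1$ solve (3) with the functional $\ell$ above, and put $\sigma_k=J_\tau^{k-1}\sigma_1$. All three sequences use the extended pressure $P$. Lemmas 1 and 5 give

$$\mathbb E(m_k-\sigma_k)_+\le\mathbb E(m-\rho)_++a\qquad(k\ge1). \tag{8}$$

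It remains to show that $\sigma_k$ and $x_k$ approach each other. Define

$$Y_k=Y+\tau\sum_{j=1}^k\big(P(x_j)-P(\sigma_j)\big),\qquad Q_k=\mathbb E\big[(P(\sigma_k)-P(x_k))(\sigma_k-x_k)\big].$$

For $k\ge1$, summing (3) gives

$$\mathbb E[(\sigma_k-x_k)\varphi]=\mathcal E(Y_k,\varphi). \tag{9}$$

Taking $\varphi=Y_{k-1}-Y_k$, we obtain

$$\tau Q_k=\mathcal E(Y_k,Y_{k-1}-Y_k)\le\tfrac12\big(\mathcal E(Y_{k-1})-\mathcal E(Y_k)\big). \tag{10}$$

Since $\mathcal E(Y_0)\le2S$, some $k\le n'$ has $Q_k\le S/s$.

Because $m_k\le M$, we have pointwise

$$(m_k-x_k)_+\le(m_k-\sigma_k)_++\big(\min\{\sigma_k,M\}-x_k\big)_+ .$$

The last term has mean square at most $Q_k/c$, because $P'\ge c$ on $[a,M]$. Together with (8), this gives

$$\mathbb E(m_k-x_k)_+\le\mathbb E(m-\rho)_++a+\sqrt{S/(cs)} .$$

By Lemma 1 the left side is nonincreasing in $k$, so the bound also holds for $k=n'$. Letting all step sizes tend to zero proves (6) with

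$$C=\sqrt{\frac{AP_f(M/a)+2B}{c}},\qquad a=\delta/5. \tag{11}$$

This constant does not depend on $b$.

For the second statement take $c=\inf_{r\ge a}P_f'(r)>0$, so that $P'\ge c$ on all of $\mathbb R$. By (9), $\sigma_k-x_k$ has mean zero. Taking $\varphi=Y_k$ in (9) and using Cauchy–Schwarz and the spectral gap gives

$$\lambda\,\mathcal E(Y_k)\le\mathbb E(\sigma_k-x_k)^2\le Q_k/c.$$

Then (10) implies $(1+2c\lambda\tau)\,\mathcal E(Y_k)\le\mathcal E(Y_{k-1})$. Take $n'$ even, use this over the first half of the steps, and sum (10) over the second half. Some $k$ then satisfies

$$Q_k\le\frac{2S}{s}\,(1+2c\lambda\tau)^{-n'/2}.$$

The right side tends to $(2S/s)e^{-c\lambda s}$, and the rest of the argument is unchanged. This completes the proof of Theorem 1. ∎

## 4 What the tails determine

In this section we apply Theorem 1 with three choices of $\mu$: the data distribution, a reweighting of its modes, and a truncation of the result of annealing.

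### 4.1 Classification by left tail weight

Let $e_f(t)=\|\Phi^f_tq_0-p\|$, which is nonincreasing by (4). Say that $f$ is *at least as fast as* $h$ if for every $\delta>0$ there is a $C$ such that

$$e_f(Ct)\le e_h(t)+\delta$$

for all dimensions, all $p$, all $q_0$ and all $t$.

**Theorem 2.** *Let $f$ and $h$ have left tail weights $L_f$ and $L_h$. Then $f$ is at least as fast as $h$ if and only if $L_f\ge L_h$ or $L_h<1$.*

*When this condition fails, for every $\varepsilon>0$ and every $C$ there are smooth positive densities $p,q_0$ on $\mathbb R$ and a time $t$ with $e_h(t)\le\varepsilon$ and $e_f(Ct)\ge1-\varepsilon$.*

*Proof.* If the condition holds, (2) shows that $f$ dominates $h$ with some factor $A$. Apply Theorem 1 with $\mu=p$ and $s=C^2t/\delta^2$. This gives

$$e_f\big((A+C^2/\delta^2)t\big)\le e_h(t)+2\delta.$$

The examples for the converse are constructed in Appendix A. ∎

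Thus there is one speed class for each $L\ge1$ and one more for all $L<1$. KL and JS are in the same class. So are SRKL, RKL and Jeffreys, although their right tails differ greatly. Neyman $\chi^2$ is strictly faster than all five.

With a spectral gap, the tail coefficient controls the leading constant. Let $T_f(\varepsilon)=\inf\{t:e_f(t)\le\varepsilon\}$, and suppose $L_f=L_h\ge2$. By (2), $f$ dominates $h$ with any factor $A>c_h/c_f$. In the second part of Theorem 1, take $t=T_h(\varepsilon)$ and let $s$ be a large multiple of $\lambda^{-1}\log(2+\lambda t)$. This gives

$$T_f(\varepsilon+\delta)\le A\,T_h(\varepsilon)+\frac{C}{\lambda}\log\big(2+\lambda T_h(\varepsilon)\big), \tag{12}$$

where $C$ depends only on $f,h,A,\delta$.

### 4.2 Mode weights

Call a density $\mu$ *$(M,T)$-metastable* if $\mu\le Mp$ and $\mathcal E(\mu/p)\le1/T$. Applying Lemma 2 to $(1-\delta/2)\mu+(\delta/2)p$ and using (4) gives

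$$\|\Phi^f_s\mu-\mu\|\le\delta+C(f,\delta,M)\sqrt{s/T}. \tag{13}$$

So every flow started at $\mu$ stays near it for a time of order $T$.

For example, let $p$ be a mixture of identity-covariance Gaussians with weights at least $w$ and centers at least $\Delta\ge3$ apart. Every mixture of the same components is metastable with $M=1/w$ and $T=w^3\Delta^{-2}e^{\Delta^2/8}$ (Appendix B). This includes mixtures which omit some components.

There can thus be a continuum of states in which training stalls. The next result shows that the divergence does not choose between them. It needs no assumption on tails.

**Theorem 3.** *For any defining functions $f,h$ and any $\delta>0$, $M\ge1$, there is a $C$ such that the following holds in every dimension, for all $p$ and $q_0$. If $\mu_1,\mu_2$ are $(M,T)$-metastable and $0<t_1,t_2\le t$, then*

$$\|\mu_1-\mu_2\|\le\|\Phi^f_{t_1}q_0-\mu_1\|+\|\Phi^h_{t_2}q_0-\mu_2\|+\delta+C(t/T)^{1/4}.$$

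*Proof.* The function $g=f+h$ dominates $\{\gamma f,\gamma h:0<\gamma\le1\}$ with factor 1. Running $f$ for time $t_1$ is the same as running $(t_1/t)f$ for time $t$. Theorem 1 and (13) therefore give

$$\|\Phi^g_{t+s}q_0-\mu_1\|\le\|\Phi^f_{t_1}q_0-\mu_1\|+\delta/2+C'\big(\sqrt{t/s}+\sqrt{s/T}\big).$$

The same holds with $h,t_2,\mu_2$ in place of $f,t_1,\mu_1$. Take $s=\sqrt{tT}$ and use the triangle inequality. ∎

A divergence with a light left tail may fail to settle in a time much smaller than $T$. But if $h$ settles near $\mu$ at a time $t\ll T$, then (6) and (13) show that every $f$ dominating $h$ is near $\mu$ at all times $At+s$ with $t\ll s\ll T$.

### 4.3 Annealing the right tail

Consider the family

$$h_R''(u)=u^{-2}\Big(\frac{1+u}{2}\Big)^{R-1},\qquad 0\le R\le R_{\max}.$$

It has tail weights $(2,R)$, and $R=0,1,2$ give SRKL, RKL and Jeffreys. Its pressures satisfy $P_{h_R}'(r)=\big(\frac{1+r}{2r}\big)^{R-1}$. Hence $P_{h_R}\le P_{h_0}$ everywhere, and the pressures are uniformly bounded below on $[a,\infty)$. So SRKL dominates the whole family with factor 1.

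Let $q'$ be the result of any schedule of right tail weights of length $t$, and let $\eta$ be the mass of $q'$ on $\{q'>Mp\}$. Moving the excess mass elsewhere produces a density $\mu\le Mp$ with $\|q'-\mu\|\le\eta$. Theorem 1 and (4) give

$$\big\|\Phi^{\mathrm{SRKL}}_{t+s}q_0-\Phi^{\mathrm{SRKL}}_s q'\big\|\le2\eta+\delta+C\sqrt{t/s}. \tag{14}$$

The left side compares two runs of equal length. One uses non-saturating training throughout, and the other anneals first. The number $\eta$ is the mass of generated samples with $d^*<-\log M$, which can be read from a pushforward plot of Shannon et al. (2020).

## 5 Discussion

In this section we specialize to non-saturating training, relate the results to earlier work, and describe their practical scope.

### 5.1 Non-saturating training

The table in §2.1 shows that $-2\le P_{\mathrm{JS}}\le P_{\mathrm{RKL}}\le P_{\mathrm{SRKL}}$. For $f=\mathrm{SRKL}$ we can therefore use (11) with $M=A=1$, $B=2$ and $c\ge a$, which gives $C\le10/\delta$. On every problem,

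$$e_{\mathrm{SRKL}}\big((1+100\delta^{-4})\,t\big)\le\min\{e_{\mathrm{JS}}(t),\,e_{\mathrm{RKL}}(t)\}+2\delta .$$

Conversely $P_{\mathrm{SRKL}}\le2P_{\mathrm{RKL}}+2$, and (11) gives

$$e_{\mathrm{RKL}}\big((2+20\delta^{-3})\,t\big)\le e_{\mathrm{SRKL}}(t)+2\delta .$$

This makes precise the similarity between SRKL and RKL suggested by Shannon et al. (2020). Every upper or lower bound on the total variation mixing time of Langevin diffusion from a given density transfers to non-saturating training from that density, with an arbitrarily small change in accuracy.

At fixed accuracy, the non-saturating loss is never more than a constant factor slower than the saturating loss. It can be much faster. Let $p=\mathcal N(0,I)$ and $q_0=\mathcal N(z,I)$, fix $\varepsilon\in(0,1)$, and let $|z|\to\infty$. The RKL flow is $\mathcal N(e^{-t}z,I)$, so $T_{\mathrm{RKL}}(\varepsilon)=\log|z|+O(1)$. Applying (12) in both directions gives the first statement below, and Appendix B proves the second:

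$$T_{\mathrm{SRKL}}(\varepsilon)=\big(\tfrac12+o(1)\big)\log|z|,\qquad T_{\mathrm{JS}}(\varepsilon)=\Omega\big(|z|^{-1}e^{|z|^2/16}\big).$$

By Theorem 2, the same lower bound holds for KL.

### 5.2 Previous discussion of training flows

The particle view of adversarial training appears in Johnson and Zhang (2018) and Gao et al. (2019). Yi et al. (2023) observe that every increasing generator loss gives a flow which decreases reverse KL, but do not study rates. Huang and Zhang (2023) construct the JS flow using the Crandall–Liggett theorem and prove its convergence.

Rates for particular divergences are known under functional inequalities for $p$. Examples include weighted porous medium equations (Dolbeault et al., 2008) and the $\chi^2$ flow (Chewi et al., 2020). Such results bound each flow separately over a class of problems, and do not compare two flows on the same problem. Vázquez (2005) compares equations with different nonlinearities through symmetrization, in which the reference solution is radial. We are not aware of an earlier comparison valid for arbitrary $p$ and $q_0$.

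The closest analogue is linear. For reversible Markov chains, worst-case mixing time is comparable to the time needed by an optimal stopping rule (Aldous, 1982; see also Lovász and Winkler, 1998; Peres and Sousi, 2015). Theorem 1 can be seen as a nonlinear counterpart for a fixed initialization. Comparable local diffusion rates would not by themselves be enough: bounded changes to edge conductances can change mixing time by an unbounded factor (Ding and Peres, 2013).

Several ingredients of the proof are classical.

- The $L^1$ contraction and the time-integrated pressure are standard for filtration equations (Vázquez, 2007).
- Inequality (10) is the $H^{-1}$ monotonicity of Brezis (1971).
- Lemma 3 is a maximum principle in the spirit of the least action principle for sandpiles (Fey et al., 2010).
- Lemma 4 adapts the idea of Hopf's maximal ergodic lemma (Garsia, 1965).
- The diffusion picture in §3.1 is the usual probabilistic reading of a nonlinear Fokker–Planck equation (Barbu and Röckner, 2020).

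The new step is to combine the lower bound everywhere with the upper bound in probability, as in Lemma 5. This is what removes all dependence on $p$ and $q_0$.

Finally, Li and Farnia (2023) prove mode-seeking results for minimizers over restricted model classes. There is no conflict with Theorem 3, where the generator is unrestricted and modes are missed only because moving mass between them is slow.

### 5.3 Practical implications

The results suggest the following, within clear limits.

- In idealized training, the left tail is the feature of a generator loss to change if the aim is more than a constant-factor speedup.
- If changing the right tail durably improves coverage of substantial, well-separated modes, the cause should be sought outside the idealized flow. Candidates include generator parameterization, critic error and stochastic updates.
- Restricting the generator can change the classification. In the Gaussian example of §5.1, KL training over translations follows $\dot z=-z$ and is fast, whereas the unrestricted KL flow is exponentially slow.
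- The constants grow as $\delta\to0$. We make no claim about very rare modes, asymptotic exponential rates, or errors measured in an unbounded divergence. The right tail may matter for these.

## References

Aldous, D. (1982). Some inequalities for reversible Markov chains. *Journal of the London Mathematical Society*.

Barbu, V. and Röckner, M. (2020). From nonlinear Fokker–Planck equations to solutions of distribution dependent SDE. *Annals of Probability*.

Brezis, H. (1971). Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In *Contributions to Nonlinear Functional Analysis*.

Chewi, S., Le Gouic, T., Lu, C., Maunu, T., and Rigollet, P. (2020). SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*.

Crandall, M. G. and Liggett, T. M. (1971). Generation of semi-groups of nonlinear transformations on general Banach spaces. *American Journal of Mathematics*.

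Ding, J. and Peres, Y. (2013). Sensitivity of mixing times. *Electronic Communications in Probability*.

Dolbeault, J., Gentil, I., Guillin, A., and Wang, F.-Y. (2008). $L^q$-functional inequalities and weighted porous media equations. *Potential Analysis*.

Fey, A., Levine, L., and Peres, Y. (2010). Growth rates and explosions in sandpiles. *Journal of Statistical Physics*.

Gao, Y. et al. (2019). Deep generative learning via variational gradient flow. *ICML*.

Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics*.

Goodfellow, I. (2016). NIPS 2016 tutorial: Generative adversarial networks. arXiv:1701.00160.

Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.

Huang, Y.-J. and Zhang, Y. (2023). GANs as gradient flows that converge. *Journal of Machine Learning Research*.

Johnson, R. and Zhang, T. (2018). Composite functional gradient learning of generative adversarial models. *ICML*.

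Li, C. T. and Farnia, F. (2023). Mode-seeking divergences: Theory and applications to GANs. *AISTATS*.

Lovász, L. and Winkler, P. (1998). Mixing times. In *Microsurveys in Discrete Probability*.

Nowozin, S., Cseke, B., and Tomioka, R. (2016). f-GAN: Training generative neural samplers using variational divergence minimization. *NeurIPS*.

Peres, Y. and Sousi, P. (2015). Mixing times are hitting times of large sets. *Journal of Theoretical Probability*.

Shannon, M. et al. (2020). Non-saturating GAN training as divergence minimization. arXiv:2010.08029.

Vázquez, J. L. (2005). Symmetrization and mass comparison for degenerate nonlinear parabolic and related elliptic equations. *Advanced Nonlinear Studies*.

Vázquez, J. L. (2007). *The Porous Medium Equation: Mathematical Theory*. Oxford University Press.

Yi, M., Zhu, Z., and Liu, S. (2023). MonoFlow: Rethinking divergence GANs via the perspective of Wasserstein gradient flows. *ICML*.

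## A Separating different left tail weights

In this section we prove the converse in Theorem 2. Suppose $L_h>L_f$ and $L_h\ge1$. We start the generator in a small mode which is joined to the bulk of the data by a bottleneck.

Fix $0<\varepsilon<1/8$ and $0<\kappa\le\varepsilon/4$. Choose a smooth positive density $p$ on $\mathbb R$ which equals $1-\kappa-\varepsilon\kappa$ on $[0,1]$, equals $\kappa$ on $[2,3]$, and has mass $\varepsilon\kappa$ elsewhere. The *resistance* $Z=\int_1^2dx/p$ can be made arbitrarily large.

Let $q_0=\varepsilon p+(1-\varepsilon)\nu$, where $\nu\le2$ is a smooth density supported in $[2,3]$. All iterates of either flow have ratios in $[\varepsilon,3/\kappa]$. Put

$$\Delta_f=P_f(3/\kappa)-P_f(\varepsilon),\qquad \Delta_h=P_h(\varepsilon/\kappa)-P_h(2).$$

By (2), $\Delta_h/\Delta_f\to\infty$ as $\kappa\to0$.

**The flow of $f$ is slow.** Let $\chi$ rise linearly from 0 to 1 on $[0,1]$, equal 1 on $[1,2]$, fall linearly to 0 on $[2,3]$, and vanish elsewhere. Put $\varphi(x)=\int_{-\infty}^x\chi/p$. Then $\varphi\le1$ on $(-\infty,1]$, $\varphi\ge Z$ on $[2,3]$, and $0\le\varphi\le Z+1+1/\kappa$ everywhere.

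For any iterate $r$, integration by parts gives

$$\mathcal E(P_f(r),\varphi)=\int_2^3P_f(r)\,dx-\int_0^1P_f(r)\,dx\le\Delta_f.$$

Summing (3) and passing to the limit, the density $q_t=\Phi_t^fq_0$ satisfies $\int\varphi\,q_t\ge(1-\varepsilon)Z-t\Delta_f$. At time $t_f=\varepsilon Z/\Delta_f$, its mass on $(1,\infty)$ is therefore at least

$$\frac{(1-2\varepsilon)Z-1}{Z+1+1/\kappa}.$$

This exceeds $1-3\varepsilon$ for large $Z$. The mass of $p$ on $(1,\infty)$ is at most $\varepsilon$, so $e_f(t_f)\ge1-4\varepsilon$.

**The flow of $h$ is fast.** Let $r_k$ be its iterates with step size $\tau$. They are continuous, since functions in $H$ are continuous in one dimension. Fix levels $\alpha<\beta$ and a compact interval $I$ with $p(I)>1/\alpha$. Put $D=P_h(\beta)-P_h(\alpha)$ and $Z_I=\int_Idx/p$. We claim that $r_k<\beta$ throughout $I$, except during steps of total length at most $Z_I/D$.

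Let $G$ be the convex function with $G(0)=0$ whose derivative is $P_h-P_h(\alpha)$ clipped to $[0,D]$. Then $0\le\mathbb E\,G(r_k)\le D$. Convexity and (3) give

$$\mathbb E\,G(r_{k-1})-\mathbb E\,G(r_k)\ge\tau\,\mathcal E\big(P_h(r_k),G'(r_k)\big)=\tau\,\mathcal E\big(G'(r_k)\big).$$

Since $r_k$ has mean one, it is at most $\alpha$ somewhere on $I$. If it is also at least $\beta$ somewhere on $I$, then Cauchy–Schwarz gives $\mathcal E(G'(r_k))\ge D^2/Z_I$. Summing over $k$ proves the claim.

Apply the claim twice:

- to $I=[0,1]$ with levels $1+\varepsilon$ and $1+2\varepsilon$, where $Z_I\le2$;
- to $I=[0,3]$ with levels $2$ and $\varepsilon/\kappa$, where $Z_I\le Z+2+1/\kappa$.

For large $Z$, the exceptional steps have total length less than $t_h=2Z/\Delta_h$. So some iterate up to time $t_h$ is below $1+2\varepsilon$ on $[0,1]$ and below $\varepsilon/\kappa$ on $[2,3]$. For this iterate,

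$$\mathbb E(r_k-1)_+\le2\varepsilon+\frac\varepsilon\kappa\,\kappa+\frac3\kappa\,\varepsilon\kappa=6\varepsilon.$$

By Lemma 1 the bound persists for later iterates, so $e_h(t_h)\le6\varepsilon$.

Finally $t_f/t_h=\varepsilon\Delta_h/(2\Delta_f)$. Choose $\kappa$ so that this exceeds $C$, and then choose $Z$ large. Since $e_f$ is nonincreasing, rescaling $\varepsilon$ completes the proof. ∎

## B Gaussian examples

In this section we verify the two estimates used in §4.2 and §5.1.

**Reweighted mixtures are metastable.** Let $p=\sum_iw_i\mathcal N_i$ and $\mu=\sum_iv_i\mathcal N_i$, where $\mathcal N_i=\mathcal N(z_i,I)$ and $w_i\ge w$. Put $\gamma_i=w_i\mathcal N_i/p$. Then

$$\mu/p=\sum_i\frac{v_i}{w_i}\gamma_i\le\frac1w,\qquad \nabla\gamma_i=\sum_j\gamma_i\gamma_j(z_i-z_j).$$

Jensen's inequality gives $|\nabla(\mu/p)|^2\le w^{-2}\sum_{i\ne j}\gamma_i\gamma_j|z_i-z_j|^2$. Also

$$\mathbb E[\gamma_i\gamma_j]\le\mathbb E\sqrt{\gamma_i\gamma_j}=\sqrt{w_iw_j}\;e^{-|z_i-z_j|^2/8}.$$

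We have $\sum_{i,j}\sqrt{w_iw_j}\le1/w$, and $y^2e^{-y^2/8}$ is decreasing for $y\ge3$. Hence $\mathcal E(\mu/p)\le w^{-3}\Delta^2e^{-\Delta^2/8}$.

**Saturating training is slow.** Let $p=\mathcal N(0,I)$ and $q_0=\mathcal N(z,I)$, with $z$ along the positive first axis and $|z|\ge1$. Let $\varphi(x)=\psi(x_1-|z|/2)$, where $\psi$ is a fixed smooth step rising from 0 to 1 on $[0,1]$. The function $\Lambda=\partial_1^2\varphi-x_1\partial_1\varphi$ is $O(|z|)$ and is supported on a slab of $p$-probability at most $e^{-|z|^2/8}$.

For any iterate $r$, integration by parts, the bound $\log(1+r)\le\sqrt r$ and Cauchy–Schwarz give

$$\big|\mathcal E(P_{\mathrm{JS}}(r),\varphi)\big|=\big|\mathbb E[2\log(1+r)\,\Lambda]\big|\le2\,(\mathbb E\Lambda^2)^{1/2}=O\big(|z|\,e^{-|z|^2/16}\big).$$

By (3), this bounds the rate of change of $\int\varphi\,q_t$ for initial ratios bounded above and away from zero. By (4) it does so for every initialization. Since $\int\varphi\,q_0\to1$ and $\int\varphi\,p\to0$ as $|z|\to\infty$,

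$$e_{\mathrm{JS}}(t)\ge1-o(1)-O\big(t\,|z|\,e^{-|z|^2/16}\big),$$

which is the lower bound stated in §5.1.
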